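\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{1_{\{#1\}}}

\begin{document}
\title{Distributed Averaging With Unbounded Dependent Weights: Sharp Tail Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic approximation type averaging over random graph flows that are conditionally nonnegative, conditionally balanced and uniformly conditionally jointly connected. The noises are martingale differences with bounded conditional variances, independent of the graphs. For dependent flows, Li and Wang obtained mean square average consensus from deterministic bounds on conditional moments of the weights. We determine how far these bounds can be replaced by bounds on the marginal laws. For three or more agents, a marginal tail bound guarantees mean square average consensus for all such flows and all the usual decreasing, square-summable gains if and only if it is sub-Gaussian. For a gain $c(k)\sim ak^{-\gamma}$, $1/2<\gamma\le1$, the critical tail is $\exp(-\mu t^{1/\gamma})$. If the noises are additive, a scalar differential equation gives both the critical value of $\mu$ and, below it, the exact worst-case exponential growth rate of the mean square consensus error. The lower bounds are realized by stationary, uniformly ergodic Markov chains. For two subclasses of flows the critical constants are explicit. One of them shows that, with signed weights, bounded symmetrized Laplacians do not ensure mean square consensus.
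\end{abstract}

\section{Introduction}
The link weights of a wireless network are random, correlated in time, and often modeled by unbounded distributions. A distributed averaging algorithm over such a network is expected to bring all agents to a common value, which should be an unbiased estimate of the initial average with finite variance. It is usually much easier to estimate the distribution of the weights at one time instant than their conditional distribution given every possible history. It is therefore natural to ask what the marginal distributions can guarantee.

Decreasing gains are the standard tool against measurement noises. Huang and Manton \cite{HM} used them over fixed graphs, Kar and Moura \cite{KM} over graphs with random link failures, and Li and Zhang \cite{LZ} over deterministic switching digraphs. Chen \emph{et al.} \cite{CDMB} characterized group consensus over random signed networks in terms of a fixed mean matrix. For a fixed gain, Wang and Elia \cite{WE} showed that fading channels can cause mean square instability and heavy-tailed behaviour.

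Li and Wang \cite{LW} introduced conditionally balanced and uniformly conditionally jointly connected graph flows, which allow both temporal dependence and negative weights. Their moment conditions differ widely from one class of flows to another. For independent graphs, a second moment of the Laplacian matrix suffices \cite[Theorems 3 and 4]{LW}. For general flows, a conditional moment of order at least four must be bounded by a constant along almost every history \cite[Theorem 1]{LW}. For uniformly ergodic Markov chains, the symmetrized Laplacian matrices are assumed to be bounded \cite[Theorem 2]{LW}. The last two conditions exclude, for example, weights driven by Gaussian autoregressions.

Related work on dependent networks has similar restrictions. Touri and Langbort \cite{TL} and Aghajan and Touri \cite{AT} considered stochastic, hence bounded, update matrices, and Li \emph{et al.} \cite{LFF} kept the conditions of \cite{LW}. The closest result that we know for unbounded matrices is due to Durmus \emph{et al.} \cite{DMNSW}. They proved moment stability of Markovian matrix products for small gains, under a super-Lyapunov drift condition on the transition kernel and a matching growth condition. Chen \emph{et al.} \cite{CMZ} showed that multiplicative noise can produce Weibull-type errors in stochastic approximation. In martingale theory, exponential moment conditions for products go back to Novikov's criterion, whose optimal constants in the presence of jumps were studied by Sokol \cite{Sokol}. To our knowledge, the marginal tail condition needed for averaging over dependent graphs has not been determined.

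In this paper, we determine this condition for the model of \cite{LW}. The main contributions are as follows.

I. Sub-Gaussian marginals give mean square and almost sure average consensus for all the gains and noises allowed in \cite{LW}, with no mixing assumption. Under any tail bound that is not sub-Gaussian, there are a gain and a uniformly ergodic Markovian flow for which the consensus value has no mean. This flow has nonnegative weights, and its kernel is arbitrarily close to that of an i.i.d. sequence.

II. For $c(k)\sim ak^{-\gamma}$, $1/2<\gamma\le1$, and tails $\exp(-\mu t^{1/\gamma})$, we find the critical moment order of the consensus value and the exact worst-case growth rate of the error moments above that order. The results are sharp for orders $1\le p\le2$ with additive noises, and for all $p\ge1$ without noise. The flows giving the lower bound increase their weights in response to their own past.

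III. With additive noises, we obtain explicit critical constants for two subclasses. If $c(k)\sim a/k$, the critical value of $\mu/a$ for mean square consensus is $2\log2$ for undirected graphs with nonnegative weights, and $\pi$ for flows with bounded symmetrized Laplacians. For general flows it is strictly larger than $\pi$. The second case shows that Theorem 2 of \cite{LW} needs a correction when the weights are signed.

Section II describes the model. Section III contains the main results, Section IV treats the two subclasses, and Section V concludes. The auxiliary lemmas are in the Appendix.

Notation and symbols:\\
$\one$: the vector of ones in $\mathbb R^N$;\\
$P_N=I_N-\one\one^T/N$, where $I_N$ is the identity matrix;\\
$\|\cdot\|$: Euclidean norm or spectral norm;\\
$\|Z\|_p=(E\|Z\|^p)^{1/p}$, for a random variable or vector $Z$ and $p>0$;\\
$\lambda_2(\cdot)$: second smallest eigenvalue of a symmetric matrix;\\
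$1_F$: indicator of the event $F$;\\
$C$: a finite constant, independent of time, which may change from line to line.

\section{Preliminaries and Problem Formulation}
\subsection{Preliminaries}
A graph flow on $N\ge2$ agents is a sequence of random matrices $\mathcal A(k)=[a_{ij}(k)]$, $k\ge0$, with real entries and zero diagonal. Its generalized Laplacian matrices are $L(k)=\mathrm{diag}(\mathcal A(k)\one)-\mathcal A(k)$. Every matrix $L$ with $L\one=0$ is a generalized Laplacian, and its graph is balanced if $\one^TL=0$. Denote
$$\hat L(k)=\tfrac12(L(k)+L^T(k)),\qquad \ell(k)=\|L(k)\|.$$
Let $E_k$ be the conditional expectation given $\mathcal A(0),\dots,\mathcal A(k-1)$.

Following \cite{LW}, let $\Gamma$ be the class of flows with integrable weights such that every $E_k[\mathcal A(k)]$ is a.s. nonnegative and balanced, and
\begin{equation}\label{conn}
\lambda_2\Big(\sum_{k=mh}^{mh+h-1}E_{mh}[\hat L(k)]\Big)\ge\theta\quad\text{a.s.},\quad m\ge0,
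\end{equation}
for some deterministic integer $h\ge1$ and constant $\theta>0$. For such flows, $E_k[\hat L(k)]$ is positive semi-definite and annihilates $\one$. Let $\Gamma_M$ consist of the flows in $\Gamma$ that are stationary, irreducible and uniformly ergodic Markov chains on a countable set of matrices.

\subsection{Problem Formulation}
The algorithm is
\begin{equation}\label{alg}
x_i(k+1)=x_i(k)+c(k)\sum_{j\ne i}a_{ij}(k)\big[x_j(k)-x_i(k)+f_{ji}(x_j(k)-x_i(k))\xi_{ji}(k)\big],
\end{equation}
with deterministic initial states. Let $X(k)$ and $\xi(k)$ be the vectors of states and noises. We use the assumptions of \cite{LW}.

\textbf{(A1)} The $f_{ji}$ are Borel functions with $|f_{ji}(x)|\le\sigma|x|+b$, where $\sigma,b\ge0$.

\textbf{(A2)} $\{\xi(k)\}$ is a martingale difference sequence with $E[\|\xi(k)\|^2\mid\xi(0),\dots,\xi(k-1)]\le\beta$ a.s.

\textbf{(A3)} $c(k)>0$, $\sum_kc(k)=\infty$ and $\sum_kc^2(k)<\infty$.

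\textbf{(A4)} $c(k)$ is nonincreasing and $c(k)=O(c(k+1))$.

\textbf{(A5)} The graph flow is independent of the noise process.

We call the noises additive if $\sigma=0$. Denote $\bar x(k)=\one^TX(k)/N$, $\delta(k)=P_NX(k)$ and $V(k)=\|\delta(k)\|^2$.

\begin{definition}
Let $p\ge1$. System (\ref{alg}) achieves $L^p$ average consensus if, for every $X(0)$, all $x_i(k)$ converge almost surely and in $L^p$ to a common random variable $x^*$, and $E(x^*)=\bar x(0)$.
\end{definition}

The case $p=2$ is the mean square and almost sure average consensus of \cite{LW}. Since \textbf{(A2)} provides only second moments, we call $p$ \emph{admissible} if $1\le p\le2$, or if $p\ge1$ and $\xi\equiv0$.

Let $E_\xi$ be the conditional expectation given the whole graph flow. Define
\begin{gather*}
U(k)=E_\xi[V(k)],\qquad M(k)=(U(k)+1+2\beta b^2)^{1/2},\qquad K=(1+4\beta\sigma^2)^{1/2},\\
y(k)=Kc(k)\ell(k),\qquad z(k)=-c(k)E_\xi[\delta^T(k)L(k)\delta(k)]/M^2(k).
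\end{gather*}
By \textbf{(A5)}, $E_\xi[\delta(k)\delta^T(k)]$ and $M(k)$ depend only on the graphs before time $k$. Since $\sum_ja_{ij}^2(k)\le\ell^2(k)$ and $(x_j(k)-x_i(k))^2\le2V(k)$, the noise term of (\ref{alg}) has squared norm at most $c^2(k)\ell^2(k)(4\sigma^2V(k)+2b^2)\|\xi(k)\|^2$. This together with \textbf{(A2)} and \textbf{(A5)} gives
\begin{equation}\label{incr}
E_\xi\|X(k+1)-X(k)\|^2\le y^2(k)M^2(k).
\end{equation}
Expanding $V(k+1)$, we obtain for flows in $\Gamma$
\begin{equation}\label{basic}
M^2(k+1)\le M^2(k)\big(1+2z(k)+y^2(k)\big),\qquad |z(k)|\le y(k),\qquad E_k[z(k)]\le0.
\end{equation}
Moreover, $\|\delta(k)\|_p\le\|M(k)\|_p$ for admissible $p$, by Jensen's inequality.

All flows in this paper satisfy $\sup_k\|\ell(k)\|_q<\infty$ for every $q$. By Lemma \ref{reduce}, their states converge a.s. to a common finite limit $x^*$. Our question is which marginal laws of $\ell(k)$ ensure that the moments converge as well.

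\section{Main Results}
We say that a flow is \emph{dominated} by a random variable $R\ge0$ if $\sup_k\PP(\ell(k)>t)\le\PP(R>t)$ for all sufficiently large $t$. We call $R$ sub-Gaussian if $E\exp(\epsilon R^2)<\infty$ for some $\epsilon>0$.

\begin{theorem}\label{gauss}
(i) If $R$ is sub-Gaussian and \textbf{(A1)}--\textbf{(A5)} hold, then system (\ref{alg}) achieves $L^2$ average consensus for every flow in $\Gamma$ dominated by $R$.

(ii) Suppose that $R$ is not sub-Gaussian, $N\ge3$ and $0<\rho<1$. Then there are a flow in $\Gamma_M$ dominated by $R$, a gain satisfying \textbf{(A3)}--\textbf{(A4)} and an initial state such that, with $\xi\equiv0$,
$$\sup_kE\|\delta(k)\|=\infty,\qquad E|x^*|=\infty.$$
The flow has nonnegative weights, and every row of its transition matrix is at least $1-\rho$ times its stationary distribution.
\end{theorem}

\noindent\textbf{Proof:} \textbf{Step 1}: To prove (i).

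Let $g(k)=g_8(k)$ be as in Lemma \ref{onestep}. There is a constant $C_1$ such that
$$1\le g(k)\le E_k[\exp(C_1c^2(k)\ell^2(k))].$$
The sequence $M^8(n)/\prod_{k<n}g(k)$ is a supermartingale, so the Cauchy--Schwarz inequality gives
$$E[M^4(n)]\le M^4(0)\Big(E\prod_{k<n}g(k)\Big)^{1/2}.$$
This device is also used in \cite{DMNSW}. Let $d=\sum_{k\ge k_0}c^2(k)$ and $w_k=c^2(k)/d$. By the weighted arithmetic--geometric mean inequality and Jensen's inequality,
$$E\prod_{k\ge k_0}g^2(k)\le\sum_{k\ge k_0}w_kE[g^{2/w_k}(k)]\le\sup_kE\exp(2C_1d\,\ell^2(k)).$$
This is finite if $k_0$ is large. The first $k_0$ factors $g(k)$ have moments of all orders. Hence $\sup_n\|M(n)\|_4<\infty$, and Lemma \ref{reduce} gives (i).

\noindent\textbf{Step 2}: To prove (ii).

Put $t_0=1$ and $n_0=0$. Since $R$ is not sub-Gaussian, we can choose $t_m\ge4t_{m-1}$, $m\ge1$, with $\PP(R>t_m+1)\ge\exp(-2^{-m}t_m^2)$. For $m\ge1$ let
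$$n_m=\lceil2^{-m}t_m^2\rceil,\qquad \varpi_m=2^{-m}e^{-n_m},$$
and let $\varpi_0=1-\sum_{m\ge1}\varpi_m$. Then $n_m\ge4n_{m-1}$ and $n_m\ge t_m^{3/2}$.

Consider the stationary chain on $\{0,1,\dots\}$ which keeps its state with probability $\rho$ and is otherwise resampled from $\varpi$. We call it the \emph{$(\rho,\varpi)$-chain}. Apply Lemma \ref{build} with $T(m)=t_mP_N$. The resulting flow has nonnegative weights, moments of all orders and the stated property of the transition matrix. For $t\ge2$,
$$\PP(\ell(k)>t)\le\sum_{m\ge1:\,t_m+1>t}2^{-m}\PP(R>t_m+1)\le\PP(R>t).$$

Let $A=1+e^2/\rho$, $c(-1)=0$ and
$$c(k)=\max\{A/t_m,\ c(k-1)/2\},\qquad n_{m-1}\le k<n_m.$$
This gain satisfies \textbf{(A4)}. It satisfies \textbf{(A3)} because
$$\sum_kc^2(k)\le\frac43A^2\sum_{m\ge1}\frac{n_m}{t_m^2}<\infty,\qquad \sum_kc(k)\ge A\sum_{m\ge1}\frac{n_m-n_{m-1}}{t_m}=\infty.$$
With probability at least $\varpi_m\rho^{n_m}$, the chain is in state $m$ at all times $k<n_m$. Each of these steps then multiplies $\|\delta(k)\|$ by $c(k)t_m-1\ge A-1$. Thus
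$$c(n_m)E\|\delta(n_m)\|\ge\frac A{2t_m}\,2^{-m}e^{n_m}\to\infty,$$
which together with (\ref{limit}) proves (ii). \qed

\begin{remark}
{\rm On the edges of a fixed connected graph, let $a_{ij}(k)=a_{ji}(k)$ be the absolute values of independent, centered, stationary Gaussian first-order autoregressions with nonzero coefficients. Their conditional means are bounded away from zero, so Theorem \ref{gauss}(i) applies. Their conditional moments are unbounded, so the theorems of \cite{LW} do not. Part (ii) also shows a discontinuity. At $\rho=0$ the flow is i.i.d., and a second moment suffices by \cite[Theorem 4]{LW}. For every $\rho>0$, a sub-Gaussian bound is needed.}
\end{remark}

We next fix the gain. Let $a,\mu>0$, $1/2<\gamma\le1$ and $\alpha=1/\gamma$, and consider the following conditions.

\textbf{(A6)} $c(k)$ is nonincreasing and $k^\gamma c(k)\to a$.

\textbf{(A7)} $\sup_kE\exp(\mu\ell^\alpha(k))<\infty$.

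Note that \textbf{(A6)} implies \textbf{(A3)}--\textbf{(A4)}. For $r\ge0$ and $v>0$, define
\begin{equation}\label{G}
G(r,v)=\frac1q\log\frac{(1+r)^q+|1-r|^q}2,\qquad q=q(v)=\max\{2,1/v\}.
\end{equation}
The function $G(\cdot,v)$ increases strictly from $0$ to $\infty$. Let $Y(\cdot,v)$ be its inverse. By Lemma \ref{ode}, for every $\kappa>0$ the problem
\begin{equation}\label{odeeq}
\varphi'(v)=-\kappa\,Y^\alpha(\varphi(v),v),\quad v>0,\qquad \varphi(0+)=\infty,
\end{equation}
has a unique nonnegative solution $\varphi_\kappa$. It first reaches zero at a finite point $v_*(\kappa)$ and then stays there. We call $p_*(\kappa)=1/v_*(\kappa)$ the \emph{critical moment order}.

\begin{theorem}\label{main}
Assume \textbf{(A6)}.

(i) Suppose that \textbf{(A1)}, \textbf{(A2)} and \textbf{(A5)} hold, and let $\kappa=\mu/(aK)^\alpha$. For every flow in $\Gamma$ satisfying \textbf{(A7)} and every admissible $p$,
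\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac1n\log\|\delta(n)\|_p\le\varphi_\kappa(1/p).
\end{equation}
If in addition $p<p_*(\kappa)$, then system (\ref{alg}) achieves $L^p$ average consensus.

(ii) Let $N\ge3$, $\kappa=\mu/a^\alpha$, $p\ge1$, $p>p_*(\kappa)$ and $0<\epsilon<\varphi_\kappa(1/p)$. There are a flow in $\Gamma_M$ satisfying \textbf{(A7)} and an initial state such that, with $\xi\equiv0$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1n\log\|\delta(n)\|_p\ge\varphi_\kappa(1/p)-\epsilon,\qquad E|x^*|^p=\infty.
\end{equation}
For this flow, $E_k[L(k)]$ is the Laplacian matrix of one fixed complete graph.
\end{theorem}

\noindent\textbf{Proof:} Steps 1--3 prove (i), and Steps 4--6 prove (ii). Write $\varphi=\varphi_\kappa$ and
$$\Lambda(v)=\limsup_{n\to\infty}\frac1n\log\|M(n)\|_{1/v},\qquad v>0.$$

\noindent\textbf{Step 1}: To prove that $\Lambda$ is finite and locally Lipschitz.

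By \textbf{(A7)}, $\|\ell(k)\|_q\le Cq^\gamma$ for $q\ge1$. By (\ref{basic}), $M(k+1)\le(1+y(k))M(k)$. So for every $p\ge1$, H\"older's inequality gives
$$\|M(n)\|_p\le M(0)\prod_{k<n}\|1+y(k)\|_{np}\le M(0)\prod_{k<n}C_p\Big(\frac n{k+1}\Big)^\gamma\le M(0)(C_pe^\gamma)^n.$$
The function $v\mapsto\log\|M(n)\|_{1/v}$ is nonnegative, nonincreasing and, by H\"older's inequality, convex. Hence $\Lambda$ has the same properties and is finite. Therefore it is locally Lipschitz.

\noindent\textbf{Step 2}: To prove $\Lambda\le\varphi$.

Fix $r>0$ and $0<v'<v''<v$, and in this step put $p=1/v$ and $q=q(v)$. By Lemma \ref{onestep},
\begin{equation}\label{rec}
E[M^p(k+1)]\le e^{pG(r,v)}E[M^p(k)]+(p+1)E\big[M^p(k)(1+y(k))^q\ind{y(k)>r}\big].
\end{equation}
All moments of $y(k)$ are bounded in $k$. By H\"older's inequality with exponents $v/v'$, $v/(v-v'')$ and $v/(v''-v')$, the last expectation is at most
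$$C\|M(k)\|_{1/v'}^p\,\PP(y(k)>r)^{p(v''-v')}.$$
By \textbf{(A6)} and \textbf{(A7)}, $\PP(y(k)>r)\le\exp(-\kappa r^\alpha k+o(k))$. Iterating (\ref{rec}) and letting $v''\uparrow v$, we get
\begin{equation}\label{alt}
\Lambda(v)\le\max\{G(r,v),\ \Lambda(v')-\kappa r^\alpha(v-v')\}.
\end{equation}
If $\Lambda(v)>0$ and $r<Y(\Lambda(v),v)$, then $G(r,v)<\Lambda(v)$, so $\Lambda(v)$ is bounded by the second entry. Letting $v'\uparrow v$ and then $r\uparrow Y(\Lambda(v),v)$ gives
$$\Lambda'(v)\le-\kappa Y^\alpha(\Lambda(v),v)$$
at every point of differentiability with $\Lambda(v)>0$. Where $\Lambda(v)=0$, the same inequality follows from monotonicity. By Lemma \ref{ode}, $\Lambda\le\varphi$, which proves (\ref{upper}).

\noindent\textbf{Step 3}: To prove that $\Lambda(1/p_0)=0$ implies $\sup_n\|M(n)\|_{p'}<\infty$ for $0<p'<p_0$.

Let
$$m(k)=E_k[\exp(\mu\ell^\alpha(k))],\qquad Z=\sup_{k\ge0}\log\frac{m(k)}{(k+1)^2}.$$
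Then $Z\ge0$ and $Ee^Z\le\sum_kE[m(k)]/(k+1)^2<\infty$. Given the past graphs, the event $\{\mu\ell^\alpha(k)>\log m(k)+t\}$ has probability at most $e^{-t}$. Thus $E_k[\ell^q(k)]\le C_q(1+\log m(k))^{q\gamma}$ for every $q>0$.

Let $j$ and $B$ be positive integers. On $\{Z\le j\}$, the factors of Lemma \ref{onestep} therefore satisfy
$$\sum_{k\ge Bj}\log g_{p_0}(k)\le C\sum_{k\ge Bj}\Big(\frac{j+\log(k+1)}{k+1}\Big)^{2\gamma}\le C(1+jB^{1-2\gamma}),$$
where $C$ does not depend on $j$ or $B$. Since $M^{p_0}(n)/\prod_{Bj\le k<n}g_{p_0}(k)$, $n\ge Bj$, is a supermartingale,
$$\sup_nE\big[M^{p_0}(n)\ind{Z\le j}\big]\le\exp\big(C+CjB^{1-2\gamma}\big)\max_{k\le Bj}E[M^{p_0}(k)].$$
For fixed $B$, the maximum is $e^{o(j)}$ as $j\to\infty$. Since $2\gamma>1$ and $B$ is arbitrary, the left side is at most $e^{o(j)}$. By H\"older's inequality,
$$\sup_nE[M^{p'}(n)]\le\sum_{j\ge1}e^{o(j)}\,\PP(Z\ge j-1)^{1-p'/p_0}<\infty.$$
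By Step 2 we may take $p_0=p_*(\kappa)$. Lemma \ref{reduce} then completes the proof of (i).

\noindent\textbf{Step 4}: To construct a schedule of weights from (\ref{odeeq}).

Let $\bar v=1/p<v_*(\kappa)$, and put $r=r(v)=Y(\varphi(v),v)>0$ on $(0,\bar v]$. For $v<1/2$, with $q=1/v$ and $0\log0=0$, define
\begin{align*}
\omega(v)&=\frac{(1+r)^q}{(1+r)^q+|1-r|^q},\\
I(v)&=\omega\log(2\omega)+(1-\omega)\log(2(1-\omega)),\\
J(v)&=\omega\log(1+r)+(1-\omega)\log|1-r|.
\end{align*}
For $v\ge1/2$, put $I(v)=0$ and $J(v)=\frac12\log(1+r^2)$. The functions $I$ and $J$ are piecewise continuous, and $I\ge0$.

For $r>0$, the partial derivative $G_r$ is positive and continuous, and $G$ is continuously differentiable off $v=1/2$. For $v<1/2$ we have $2\omega=(1+r)^qe^{-qG}$ and $2(1-\omega)=|1-r|^qe^{-qG}$. Substituting these into $I$, and differentiating (\ref{G}), gives
$$J=G+vI,\qquad G_v=-I.$$
Both identities are immediate for $v>1/2$. Differentiating $\varphi(v)=G(r(v),v)$ now yields $G_rr'=I-\kappa r^\alpha$ for $v\ne1/2$. Define
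$$t(v)=\exp\Big(-\int_v^{\bar v}\frac{\alpha\kappa r^{\alpha-1}(u)}{G_r(r(u),u)}\,du\Big),\qquad H(v)=\kappa\,t(v)r^\alpha(v).$$
Then $t$ is strictly increasing, $t(\bar v)=1$, and $t\varphi'=-H$. For $v\ne1/2$,
\begin{equation}\label{char}
H'=t'(\kappa r^\alpha+G_rr')=t'I,\qquad (t\varphi+vH)'=t'(\varphi+vI)=t'J.
\end{equation}
In particular, $H$ is nondecreasing and hence bounded. Since $r\ge e^\varphi-1$ and $\varphi(0+)=\infty$,
$$t\varphi+vH=H\Big(\frac{\varphi}{\kappa r^\alpha}+v\Big)\to0,\qquad v\downarrow0.$$

Choose $v_0\in(0,\bar v)$ at which this quantity is less than $\epsilon/4$, and take a partition $v_0<v_1<\dots<v_m=\bar v$. Let $t_j,r_j,\omega_j,I_j,J_j$ denote the values at $v_j$, and put
$$H_j=H(v_0)+\frac\epsilon4+\sum_{i=1}^jI_i(t_i-t_{i-1}),\qquad 0\le j\le m.$$
By (\ref{char}), the convergence of Riemann sums and $\bar v\le1$, a sufficiently fine partition satisfies
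\begin{gather}
\kappa t_jr_j^\alpha<H_{j-1},\qquad 1\le j\le m,\label{budget}\\
\sum_{j=1}^mJ_j(t_j-t_{j-1})-\frac{H_m}p>\varphi(1/p)-\frac{3\epsilon}4.\label{reward}
\end{gather}

\noindent\textbf{Step 5}: To construct the Markov chain and verify \textbf{(A7)}.

Choose $\eta\in(0,1/2)$ with $-\log(1-\eta)\le\epsilon/4$. For each $n\ge n_0$, divide $\{0,\dots,n-1\}$ into the blocks $\{k:t_{j-1}n\le k<t_jn\}$, $0\le j\le m$, where $t_{-1}=0$. Take $n_0$ so large that all blocks are nonempty and $\sum_{n\ge n_0}e^{-nH_0}\le1/2$.

Consider signs $s_k\in\{-1,1\}$. A block $j\ge1$ of length $d$ with $v_j<1/2$ \emph{passes} if it contains exactly $\lfloor\omega_jd\rfloor$ plus signs. All other blocks always pass. For independent fair signs, Stirling's formula shows that block $j\ge1$ passes with probability
\begin{equation}\label{pass}
\exp\big(-nI_j(t_j-t_{j-1})+o(n)\big).
\end{equation}

The chain has a rest state $\mathsf o$ and states $(n;s_0,\dots,s_k)$, $k<n$, which we call step $k$ of run $n$. It moves as follows.
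\begin{itemize}
\item From $\mathsf o$, it starts run $n$ with probability $e^{-nH_0}$, drawing a fair sign $s_0$. Otherwise it stays at $\mathsf o$.
\item From step $k$ of run $n$, it returns to $\mathsf o$ if $k=n-1$, or if $k$ ends a block that does not pass.
\item From any other state, it returns to $\mathsf o$ with probability $\eta$, and otherwise appends an independent fair sign.
\end{itemize}
We keep only the states reachable from $\mathsf o$. Every state leads to $\mathsf o$ in one step with probability at least $\eta$. So the chain is irreducible and uniformly ergodic, and its stationary law satisfies $\varpi(\mathsf o)\ge\eta$. We start it from $\varpi$.

Let $\theta=1/(2c(0))$, and let $S$ be the skew-symmetric matrix of Lemma \ref{build}. Put $T=\theta P_N$ at $\mathsf o$ and in block $0$. At step $k$ in block $j\ge1$, put
$$T=\theta P_N-s_k\frac{r_j}{c(k)}Q_j,\qquad Q_j=\begin{cases}P_N,&v_j<1/2,\\ S,&v_j\ge1/2.\end{cases}$$
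By (\ref{pass}), the stationary probability of being at such a step of run $n$ is at most $\exp(-nH_{j-1}+o(n))$. At this step, \textbf{(A6)} gives
$$\mu(\|T\|+1)^\alpha\le n\kappa t_jr_j^\alpha+o(n).$$
Both estimates are uniform in $k$. Summing over $k<n$ and over $n$, and using (\ref{budget}), we get $E\exp(\mu(\|T\|+1)^\alpha)<\infty$. Every new sign is fair, so the conditional mean of $T$ given the previous state is $\theta P_N$. Hence Lemma \ref{build} gives a flow in $\Gamma_M$ which satisfies \textbf{(A7)} and $E_k[L(k)]=\theta P_N$.

\noindent\textbf{Step 6}: To prove (\ref{lower}).

Let $F_n$ be the event that the chain is at step $k$ of run $n$ at each time $k<n$, and that all blocks pass. By (\ref{pass}),
$$\PP(F_n)\ge(1-\eta)^n\exp(-nH_m+o(n)).$$
On $F_n$, the norm of $\delta(k)$ is multiplied at time $k$ by
$$1-\theta c(k),\qquad |1-\theta c(k)+s_kr_j|,\qquad\text{or}\qquad\big((1-\theta c(k))^2+r_j^2\big)^{1/2},$$
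in block $0$, in a block with $Q_j=P_N$, or in a block with $Q_j=S$, respectively. The first factor is at least $1/2$. If $r_j=1$ in the second case, then $\omega_j=1$ and no minus sign occurs. Since $c(k)\to0$, it follows that, uniformly on $F_n$,
$$\log\|\delta(n)\|=n\sum_{j=1}^mJ_j(t_j-t_{j-1})+o(n).$$
This together with (\ref{reward}) gives the first part of (\ref{lower}). The rate is positive, so (\ref{limit}) gives $E|x^*|^p=\infty$. \qed

\begin{remark}\label{regimes}
{\rm By Lemma \ref{ode}, there is a unique $\kappa_p$ with $p_*(\kappa_p)=p$. With additive noises $K=1$, and Theorem \ref{main} gives three regimes for $\kappa=\mu/a^\alpha$ when $N\ge3$.
\begin{itemize}
\item If $\kappa>\kappa_2$, then mean square average consensus is guaranteed.
\item If $\kappa_1<\kappa<\kappa_2$, then $x^*$ is always unbiased, but its variance can be infinite.
\item If $\kappa<\kappa_1$, then $x^*$ can fail to have a mean.
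\end{itemize}
For $\gamma=1$, (\ref{bounds}) gives $\pi/2<\kappa_1\le2$ and $\pi<\kappa_2\le2\pi/(\pi-2)$. With multiplicative noises, the tail exponent $1/\gamma$ is still sharp, and the critical value of $\mu$ is determined within the factor $K^\alpha$.}
\end{remark}

\begin{remark}
{\rm An unusual sequence of signs has two effects in Step 5. It enlarges the error, and it makes the history rare enough for still larger weights to be compatible with \textbf{(A7)}. Equation (\ref{odeeq}) measures this feedback exactly. The use of a varying moment order is inspired by Gross \cite{Gross}, and the choice of $\omega$ is the usual exponential tilting of large deviation theory.}
\end{remark}

\begin{remark}
{\rm For small $\kappa$, the limit can also be deterministic and biased. The following example adapts the classical doubling strategy. Let $N=2$, $\xi\equiv0$ and $c(k)=a(k+1)^{-\gamma}$. In state $\mathsf o$ let $a_{12}=a_{21}=1$. In state $(j,\pm)$ let $a_{12}=0$ and $a_{21}=\pm1/c(j)$. The chain starts at $(0,\pm)$, moves from $(j,-)$ to $(j+1,\pm)$, and moves from $(j,+)$ to $\mathsf o$. From $\mathsf o$ it moves to $(0,\pm)$ with probability $1/2$ and otherwise stays. All new signs are fair.

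From every state, the chain is at $\mathsf o$ two steps later with probability $1/2$. So it is uniformly ergodic and belongs to $\Gamma$ with $h=2$. Level $j$ has probability at most $2^{-j}$ at every time, so \textbf{(A7)} holds if $\mu/a^\alpha<2^{-\alpha/2}\log2$. Each initial minus sign doubles $x_2-x_1$, and the first plus sign makes it zero. Agent 1 never moves. Thus $x^*=x_1(0)$ a.s., although $E[\bar x(k)]=\bar x(0)$ for all $k$.}
\end{remark}

\section{Special Cases}
For the following two subclasses of $\Gamma$, the critical constant is explicit. Throughout this section we assume \textbf{(A1)} with $\sigma=0$, \textbf{(A2)}, \textbf{(A5)} and \textbf{(A6)}. We put $\kappa=\mu/a^\alpha$ and
\begin{equation}\label{D}
D_1=\int_0^\infty\frac{du}{(e^{2u}-1)^{\alpha/2}}=\frac{\pi}{2\sin(\pi\alpha/2)},\qquad D_2=\int_0^\infty\frac{du}{(1+e^u)^\alpha}.
\end{equation}
The substitution $x=e^{2u}-1$ turns the first integral into Euler's beta integral. For $\gamma=1$, $D_1=\pi/2$ and $D_2=\log2$.

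\subsection{Bounded symmetrized Laplacians}
Let $\Gamma_S$ consist of the flows in $\Gamma$ for which $\sup_k\|\hat L(k)\|$ is bounded by a deterministic constant.

\begin{theorem}\label{skew}
(i) If $p$ is admissible and $\kappa>pD_1$, then system (\ref{alg}) achieves $L^p$ average consensus for every flow in $\Gamma_S$ satisfying \textbf{(A7)}.

(ii) If $N\ge3$, $p\ge1$ and $\kappa<pD_1$, then there are a flow in $\Gamma_S\cap\Gamma_M$ satisfying \textbf{(A7)} and an initial state such that, with $\xi\equiv0$, $\sup_n\|\delta(n)\|_p=\infty$ and $E|x^*|^p=\infty$.
\end{theorem}

\noindent\textbf{Proof:} Let $G_1(r)=\frac12\log(1+r^2)$. For flows in $\Gamma_S$ we have $|z(k)|\le Cc(k)$. So (\ref{basic}) gives $M(k+1)\le e^{G_1(r)+o(1)}M(k)$ on $\{y(k)\le r\}$, while $M(k+1)\le(1+y(k))M(k)$ always. Hence (\ref{alt}) holds with $G_1(r)$ in place of $G(r,v)$, and
$$\Lambda'\le-\kappa(e^{2\Lambda}-1)^{\alpha/2}\quad\text{a.e. on }\{\Lambda>0\}.$$
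Integration shows that $\Lambda(v)>0$ implies $\kappa v<D_1$. Step 3 of Theorem \ref{main} with $p_0=\kappa/D_1$, together with Lemma \ref{reduce}, gives (i).

For (ii), choose $\kappa'\in(\kappa,pD_1)$. Take the $(\rho,\varpi)$-chain on $m\ge1$ with $\varpi_m$ proportional to $e^{-\kappa'm}$, and attach an independent fair sign $s$ at every time. Apply Lemma \ref{build} with
$$T(m,s)=\theta P_N+sw_mS,\qquad w_m=m^\gamma/a,\qquad\theta=1/(2c(0)).$$
Then $\|\hat L(k)\|\le\theta+1$. In state $m$ we have $\mu\ell^\alpha\le\kappa m+o(m)$, so \textbf{(A7)} holds.

Let $B$ be a positive integer, and consider the event that the chain is in state $m$ at all times $k<Bm$. Each step then multiplies $\|\delta(k)\|$ by $((1-\theta c(k))^2+c^2(k)w_m^2)^{1/2}\ge1/2$. By Fatou's lemma,
\begin{equation}\label{sticky}
\liminf_{m\to\infty}\frac1m\log E\|\delta(\lfloor Bm\rfloor)\|^p\ge-\kappa'+B\log\rho+p\int_0^BG_1(x^{-\gamma})\,dx.
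\end{equation}
Integrating over level sets gives $\int_0^\infty G_1(x^{-\gamma})dx=D_1$. So the right side is positive if we first take $B$ large and then $\rho$ close to $1$. This together with (\ref{limit}) proves (ii). \qed

\begin{remark}
{\rm With $p=2$, the flow of Theorem \ref{skew}(ii) satisfies all the hypotheses of \cite[Theorem 2]{LW}, but mean square consensus fails. The proof in \cite{LW} deduces a conditional moment bound on $L(k)$ from the boundedness of $\hat L(k)$. This is valid for nonnegative weights, but with signed weights the skew-symmetric part is not controlled. That theorem holds if the matrices $L(k)$ themselves are bounded, and Theorems \ref{gauss} and \ref{skew} show how far this requirement can be relaxed.}
\end{remark}

\subsection{Undirected graphs with nonnegative weights}
Let $\Gamma_U$ consist of the flows in $\Gamma$ with $a_{ij}(k)=a_{ji}(k)\ge0$.

\begin{theorem}
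(i) If $p$ is admissible and $\kappa>pD_2$, then system (\ref{alg}) achieves $L^p$ average consensus for every flow in $\Gamma_U$ satisfying \textbf{(A7)}.

(ii) If $p\ge1$ and $\kappa<pD_2$, then there is a flow in $\Gamma_U\cap\Gamma_M$ satisfying \textbf{(A7)} such that, with $\xi\equiv0$, $\sup_n\|\delta(n)\|_p=\infty$ whenever $\delta(0)\ne0$.
\end{theorem}

\noindent\textbf{Proof:} Let $G_2(r)=\log\max\{1,r-1\}$. Since $L(k)$ is symmetric and positive semi-definite, $\|I_N-c(k)L(k)\|\le e^{G_2(y(k))}$. On $\{y(k)\le r\}$ we therefore have $M^2(k+1)\le e^{2G_2(r)}M^2(k)+2\beta b^2r^2$. For every $\epsilon>0$, this implies
$$M^p(k+1)\le(1+\epsilon)e^{pG_2(r)}M^p(k)+C_\epsilon$$
on the same event, for any fixed $p>0$. As $G_2\ge0$, the additive constant does not affect the exponential rate, and (\ref{alt}) holds with $G_2(r)$. Thus $\Lambda'\le-\kappa(1+e^\Lambda)^\alpha$ a.e. on $\{\Lambda>0\}$, and $\Lambda(D_2/\kappa)=0$. Part (i) follows as in Theorem \ref{skew}.

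For (ii), choose $\kappa'\in(\kappa,pD_2)$, take the $(\rho,\varpi)$-chain of the preceding proof, and let $L(k)=w_mP_N$ in state $m$. This flow belongs to $\Gamma_U\cap\Gamma_M$ and satisfies \textbf{(A7)}. If $0<B<2^{-\alpha}$ and $m$ is large, then $c(k)w_m-1\ge1$ for all $k<\lfloor Bm\rfloor$. So (\ref{sticky}) holds with $G_2$. Since $\int_0^{2^{-\alpha}}G_2(x^{-\gamma})dx=D_2$, its right side is positive for $B$ close to $2^{-\alpha}$ and $\rho$ close to $1$. \qed

\section{Conclusion}
We have determined which marginal tail bounds can replace the conditional moment bounds in the averaging model of \cite{LW}. Sub-Gaussian bounds are exactly those that work for all flows in $\Gamma$ and all gains satisfying \textbf{(A3)}--\textbf{(A4)}. For power-law gains and additive noises, equation (\ref{odeeq}) gives the critical constant and the worst-case growth rate. For $N\ge3$, assuming stationarity, the Markov property and uniform ergodicity does not improve either result.

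These are worst-case statements over all flows with a given tail bound, and an individual flow may behave better. We have not decided whether consensus holds in $L^p$ at the critical constant itself, and the exact constant with multiplicative noises remains to be found.

\section*{Appendix}
\setcounter{lemma}{0}
\def\thelemma{A.\arabic{lemma}}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\begin{lemma}\label{known}
(a) (\cite{RS}) If nonnegative adapted sequences satisfy $E[W_{k+1}|\mathcal F_k]\le(1+u_k)W_k+w_k$ and $\sum_k(u_k+w_k)<\infty$ a.s., then $W_k$ converges a.s. to a finite limit.

(b) (\cite{BDG}) For $p\ge1$ and every martingale with $W_0=0$, $E\sup_k|W_k|^p\le C_pE(\sum_k|W_{k+1}-W_k|^2)^{p/2}$.

(c) (\cite{Bonami}, \cite{Gross}) If $s$ is a fair sign, $1<q'\le q$ and $0\le\varrho\le\sqrt{(q'-1)/(q-1)}$, then $\|1+\varrho rs\|_q\le\|1+rs\|_{q'}$ for all real $r$.
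\end{lemma}

\begin{lemma}\label{onestep}
Suppose that (\ref{basic}) holds and that $y(k)$ has moments of all orders. For $p>0$, $q=\max\{2,p\}$ and $r>0$,
$$E_k[M^p(k+1)]\le M^p(k)\Big(e^{pG(r,1/p)}+(p+1)E_k\big[(1+y(k))^q\ind{y(k)>r}\big]\Big).$$
Also, $E_k[M^p(k+1)]\le g_p(k)M^p(k)$, where $g_p(k)=1+C_pE_k[y^2(k)+y^q(k)]$.
\end{lemma}

\noindent\textbf{Proof:} We omit the argument $k$ of $y$ and $z$. Let $\psi(t)=(1+2t+r^2)^{p/2}$ on $[-r,r]$. Bound $\psi$ by its chord if $p\ge2$, and by its tangent at $0$ if $p<2$. In both cases,
$$\psi(t)\le e^{pG(r,1/p)}+d\,t,\qquad\text{with }0\le d\le p(1+r)^{q-2}.$$
Let $z'=z\ind{y\le r}$. By (\ref{basic}), $E_k[z']\le E_k[y\ind{y>r}]$ and
$$(1+2z+y^2)^{p/2}\le\psi(z')+(1+y)^p\ind{y>r}.$$
Since $(1+r)^{q-2}y\le(1+y)^q$ for $y>r$, the first inequality follows. The second follows from
$$(1+2z+y^2)^{p/2}\le1+pz+C_p(y^2+y^q),\qquad |z|\le y.$$
This is Taylor's formula for $y\le1/4$, and it follows from $(1+y)^p+py\le C_py^q$ for $y>1/4$. \qed

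\begin{lemma}\label{reduce}
Assume \textbf{(A1)}--\textbf{(A5)}, and let the flow belong to $\Gamma$, with $\sup_k\|\ell(k)\|_q<\infty$ for all $q$. Then all states converge a.s. to a common finite limit $x^*$. If $p$ is admissible and $\sup_k\|M(k)\|_{p'}<\infty$ for some $p'>p$, then they also converge in $L^p$, and $E(x^*)=\bar x(0)$.
\end{lemma}

\noindent\textbf{Proof:} By (\ref{basic}), every $M(k)$ has moments of all orders. Let $\mathcal F_k$ be generated by the graphs and noises before time $k$. The calculation leading to (\ref{incr}) and (\ref{basic}) shows that both $E[\|X(k+1)-X(k)\|^2|\mathcal F_k]$ and $E[V(k+1)|\mathcal F_k]-V(k)$ are at most
$$E_k[y^2(k)]\,(V(k)+2\beta b^2).$$
Since $\sum_kE[y^2(k)]<\infty$, Lemma \ref{known}(a) shows that $V(k)$ converges a.s. By (\ref{basic}), so does $U(k)$. By conditional balance, $\bar x(k)$ is a square-integrable martingale. Its conditional variances are a.s. summable, so it converges a.s.

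We next prove $U(k)\to0$. Fix $B>M(0)$ and let
$$\tau=\inf\{k:M(k)>B\},\qquad d(k)=\ind{\tau>k}\delta(k),\qquad \Delta_k=E[d^T(k)L(k)d(k)].$$
The event $\{\tau>k\}$ depends only on the graphs before time $k$, so $\Delta_k\ge0$. Summing (\ref{basic}) up to $\tau$ gives
$$2\sum_kc(k)\Delta_k\le M^2(0)+B^2\sum_kE[y^2(k)]<\infty.$$
Let $n=mh\le k<n+h$ and $u_m=\PP(n<\tau\le n+h)$. We have
$$d(k)-d(n)=\sum_{j=n}^{k-1}\Big[\ind{\tau>j+1}(\delta(j+1)-\delta(j))-\ind{\tau=j+1}\delta(j)\Big],$$
which together with (\ref{incr}) gives $\|d(k)-d(n)\|_2\le C(c(n)+\sqrt{u_m})$. Also, $E[\ell^2(k)\|d(j)\|^2]\le B^2E[\ell^2(k)]$ for all $j$. By the Cauchy--Schwarz inequality, replacing $d(k)$ by $d(n)$ therefore changes $\Delta_k$ by at most $C(c(n)+\sqrt{u_m})$. Then by (\ref{conn}) and \textbf{(A5)},
$$\theta E\big[\ind{\tau>n}U(n)\big]\le\sum_{k=n}^{n+h-1}\Delta_k+C\big(c(n)+\sqrt{u_m}\big).$$
Multiply by $c(n+h)$ and sum over $m$. The right side has a finite sum, because $\sum_mu_m\le1$ and $\sum_kc^2(k)<\infty$. Since $\sum_mc(mh+h)=\infty$, the limit of $U(k)$ is zero a.s. on $\{\tau=\infty\}$. Letting $B\to\infty$ gives $U(k)\to0$ a.s. Hence $V(k)\to0$ in probability, and therefore a.s. This proves the first assertion.

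Now choose $p_1\in(p,p')$. By H\"older's inequality, $E[M^{p_1}(k)(g_{p_1}(k)-1)]\le Cc^2(k)$. Applying Lemma \ref{onestep} up to $\tau$ gives $\PP(\tau<\infty)\le CB^{-p_1}$, with $C$ independent of $B$. So $M_*=\sup_kM(k)$ has moments of every order less than $p_1$. For admissible $p$, dominated convergence gives $E\|\delta(k)\|^p\le E[U^{p/2}(k)]\to0$. Finally, by Lemma \ref{known}(b), (\ref{incr}) and Jensen's inequality for $E_\xi$ (which is not needed if $\xi\equiv0$),
$$E\sup_{k\ge n}|\bar x(k)-\bar x(n)|^p\le CE\Big[M_*^p\Big(\sum_{k\ge n}y^2(k)\Big)^{p/2}\Big].$$
The right side tends to zero by the inequalities of H\"older and Minkowski. Thus the martingale $\bar x(k)$ converges in $L^p$, and its mean is preserved. \qed

\begin{lemma}\label{ode}
Problem (\ref{odeeq}) has a unique nonnegative solution $\varphi_\kappa$. Every nonnegative locally Lipschitz function $f$ on $(0,\infty)$ with $f'\le-\kappa Y^\alpha(f,v)$ a.e. satisfies $f\le\varphi_\kappa$. The point $v_*(\kappa)$ is finite and, with $D_1$ as in (\ref{D}),
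\begin{equation}\label{bounds}
\kappa\int_0^{v_*(\kappa)}(q(v)-1)^{-\alpha/2}dv\le D_1<\kappa v_*(\kappa).
\end{equation}
The function $p_*$ is a continuous, strictly increasing bijection of $(0,\infty)$ onto itself.
\end{lemma}

\noindent\textbf{Proof:} For a fair sign $s$, $G(r,v)=\log\|1+rs\|_{q(v)}$. Put $G(r,0)=\log(1+r)$. Then $Y(u,v)$ is continuous on $[0,\infty)^2$, nondecreasing in both arguments, and at least $e^u-1$. By Lemma \ref{known}(c) with $q'=2$,
\begin{equation}\label{Yb}
\frac{e^{2u}-1}{q(v)-1}\le Y^2(u,v)\le e^{2u}-1.
\end{equation}
The second inequality is strict for $u>0$ and $v<1/2$.

Call a function $f$ as in the statement a subsolution. Let $g$ be a supersolution, which means that it satisfies the reverse inequality, and suppose that $g(0+)=\infty$. For $\epsilon>0$, $f(\cdot+\epsilon)$ is again a subsolution. The function $\max\{f(\cdot+\epsilon)-g,0\}$ vanishes near $0$ and has a nonpositive derivative a.e., so it is zero. Letting $\epsilon\downarrow0$ gives $f\le g$. This proves the comparison statement and uniqueness.

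By Peano's theorem, the equation has nonnegative solutions $f_n$ on $[0,\infty)$ with $f_n(0)=n$. They increase with $n$ by the same argument. Whenever $f_n(v)>0$, we have $\int_{f_n(v)}^\infty(e^u-1)^{-\alpha}du\ge\kappa v$. So the limit of $f_n(v)$ is finite for $v>0$, and passing to the limit in the integral equation gives a solution of (\ref{odeeq}). Separating variables in the two differential inequalities given by (\ref{Yb}) proves $v_*(\kappa)<\infty$ and (\ref{bounds}).

For $t\ge1$ we have $2\le q(tv)\le q(v)\le tq(tv)$, so $(q(v)-1)/(q(tv)-1)\le2t-1\le t^2$. Lemma \ref{known}(c) gives $G(r/t,v)\le G(r,tv)$, and hence
$$Y(u,v)\le Y(u,tv)\le tY(u,v).$$
Thus $v\mapsto\varphi_\kappa(tv)$ is a subsolution for the parameter $t\kappa$ and a supersolution for $t^{1+\alpha}\kappa$. Comparison gives
$$t^{1/(1+\alpha)}p_*(\kappa)\le p_*(t\kappa)\le t\,p_*(\kappa),\qquad t\ge1,$$
which proves the last assertion. \qed

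\begin{lemma}\label{build}
Let $N\ge3$, let $e_1,e_2$ be orthonormal vectors orthogonal to $\one$, and let $S=e_1e_2^T-e_2e_1^T$. Let $\{\chi(k)\}$ be a stationary, irreducible, uniformly ergodic chain on a countable set. To each state assign a linear combination $T(\chi)$ of $P_N$ and $S$. Suppose that $\|T(\chi(0))\|$ has moments of all orders and that
$$E[T(\chi(k))\mid\chi(k-1)]=w(\chi(k-1))P_N,\qquad\inf w>0.$$
Then there is a flow in $\Gamma_M$ with $\|L(k)-T(\chi(k))\|\le1$ and $E_k[L(k)]=w(\chi(k-1))P_N$ for $k\ge1$. Under \textbf{(A3)}--\textbf{(A4)}, with $\xi\equiv0$ and $X(0)=e_1$, it satisfies $\delta(k+1)=(I_N-c(k)T(\chi(k)))\delta(k)$ and
\begin{equation}\label{limit}
\|x^*\|_p\ge\frac{c(n)}{4N}\|\delta(n)\|_p,\qquad n\ge0,\quad p\ge1.
\end{equation}
If every $T(\chi)$ has the form $tP_N$ with $t\ge1$, then the weights are nonnegative.
\end{lemma}

\noindent\textbf{Proof:} Let $\iota$ be an injection of the state space into $[1/(2N),1/N]$. Let $\zeta(k)$ be i.i.d., uniform on $\{\pm e_1,\pm e_2\}$ and independent of the chain. Define
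$$L(k)=T(\chi(k))+\iota(\chi(k))\,\one\zeta^T(k).$$
Then $L(k)\one=0$, and $\one^TL(k)=N\iota(\chi(k))\zeta^T(k)$ determines the pair $(\chi(k),\zeta(k))$. So $\{L(k)\}$ is itself a stationary, irreducible, uniformly ergodic chain. The added term has conditional mean zero, norm at most $1$ and entries of modulus at most $1/N$. This gives the conditional mean, (\ref{conn}) with $h=1$, and the assertion on the weights.

Since $P_NL(k)=T(\chi(k))$, the recursion for $\delta(k)$ holds. So $\delta(k)$ stays in the plane of $e_1$ and $e_2$, and it does not depend on $\{\zeta(j)\}$. By Lemma \ref{reduce},
$$x^*=-\sum_{k\ge0}c(k)\iota(\chi(k))\zeta^T(k)\delta(k)\quad\text{a.s.}$$
Replacing $\zeta(n)$ by $-\zeta(n)$ preserves the law of this sum and changes only the sign of its $n$th term. By the triangle inequality, $\|x^*\|_p\ge c(n)\|\zeta^T(n)\delta(n)\|_p/(2N)$. Given the chain $\{\chi(k)\}$, the mean of $|\zeta^T(n)\delta(n)|$ is at least $\|\delta(n)\|/2$. Jensen's inequality now gives (\ref{limit}). \qed

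\end{document}
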